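# Uniform Quadratic Growth for Almost Every Load: Dirichlet Energies with General Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, the local minimizers of a semialgebraic function have uniform quadratic growth after almost every linear perturbation. For a general convex function this can fail for every perturbation. We show that scalar elliptic energies need no such tameness. On $L^2(\Omega)$, with $\Omega$ a bounded Lipschitz domain of any dimension, consider the sum of the Dirichlet energy, a term $\int\phi(u)$, and a $C^2$ function that may be nonconvex and nonlocal. The potential $\phi$ is any lower semicontinuous convex function of one variable having a subgradient at $0$. For all loads outside a Gaussian null set, the strict and ordinary second subderivatives agree at every critical point and are given by a nondegenerate quadratic form. The modulus of uniform quadratic growth is the lowest eigenvalue of that form, and every local minimizer is tilt stable. If the $C^2$ term is $\frac12\int qu^2$ with $q$ bounded, the conclusion about local minimizers already holds after adding almost any function $t+\sigma x_1$ to a given load. A counterexample shows that $\phi$ cannot be allowed to depend measurably on position.

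**Keywords.** Uniform quadratic growth; strict second subderivative; tilt stability; genericity; elliptic variational inequality; lowest eigenvalue.

**AMS 2020 Subject Classification.** 49J52; 49J53; 49K40; 35J87; 90C31.

**Contents**

1. Introduction
2. Basics
3. Two counterexamples: uniform growth can fail for every load
4. Secant limits and the critical set of the state
5. Quadratic points along a Lipschitz curve
6. From the strict second subderivative to a quadratic form
7. Uniform quadratic growth for almost every load
8. Conclusion and perspectives

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain, and let $\mathcal H=L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We study the energy
$$F=G+h,\qquad G(u):=\frac12\int_\Omega|\nabla u|^2dx+\int_\Omega\phi(u)\,dx, \tag{1.1}$$
where $G=\infty$ outside $H_0^1(\Omega)$. Two assumptions are in force throughout.

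**(A1)** The function $\phi:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous, and $\partial\phi(0)\ne\emptyset$.

**(A2)** The function $h:\mathcal H\to\mathbb R$ is $C^1$, its gradient is Gâteaux differentiable, and $(u,\psi)\mapsto\nabla^2h(u)\psi$ is continuous.

Every $C^2$ function satisfies (A2). Assumption (A1) admits $L^1$ penalties and one- or two-sided bounds. It also admits potentials with a dense set of kinks, or with a Cantor function as derivative.

Given a *load* $v\in\mathcal H$, we call $u$ a *critical point* if $v$ belongs to the limiting subdifferential $\partial F(u)$. We call it a *local minimizer* if it locally minimizes $F-\langle v,\cdot\rangle$ with finite value. The modulus $\operatorname{uqg}F(u|v)$ is the supremum of the numbers $s$ for which there are neighborhoods $X$ of $u$ and $Y$ of $v$, and some $\alpha>F(u)$, such that
$$F(u'')\ge F(u')+\langle v',u''-u'\rangle+\frac s2\|u''-u'\|^2 \tag{1.2}$$
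whenever $u',u''\in X$, $F(u')<\alpha$ and $v'\in Y\cap\partial F(u')$. A positive modulus makes $u$ *tilt stable* in the sense of [14]: on a small closed ball about $u$, the minimizer is a single-valued Lipschitz function of the load near $v$, with value $u$ at $v$.

The associated derivatives come from the quotients
$$\Delta_\tau^2F(u|v)(\psi):=\frac2{\tau^2}\big[F(u+\tau\psi)-F(u)-\tau\langle v,\psi\rangle\big].$$
The second subderivative $d^2F(u|v)(\psi)$ is the lower limit of $\Delta^2_\tau F(u|v)(\psi')$ as $\tau\downarrow0$ and $\psi'\to\psi$ in norm. In the *strong strict* second subderivative $d^2_{*,s}F(u|v)(\psi)$, the base pair also moves: $(u',v')\to(u,v)$ in $\operatorname{gph}\partial F$, with $F(u')\to F(u)$.

Rockafellar [17] proved in finite dimensions that the modulus is the infimum of the strict second subderivative over the unit sphere. Adly and Rockafellar [1] showed that this formula can fail in Hilbert spaces, and that directional compactness restores it. For the $L^1$-penalized Dirichlet energy they identified the modulus with a lowest eigenvalue when the multiplier is globally saturated, and they left the unsaturated case open. Behind these computations lies a more basic question: *is the modulus positive at the local minimizers of a typical problem?*

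In finite dimensions, positive answers rest on special structure. Spingarn and Rockafellar [19] treated smooth nonlinear programs. Drusvyatskiy, Ioffe and Lewis [10], extending [3], treated semialgebraic functions. They also pointed out that the conclusion is false for a general convex function on the line.

In infinite dimensions, Smale's theorem [18] covers energies whose gradient is a $C^1$ Fredholm mapping. For the obstacle problem, the derivatives of the solution mapping and their limits are described in [13, 16], and generic regularity of the free boundary is studied in [11]. For the $L^1$ penalty, the polyhedricity used in [13] fails [8], and Christof and Meyer [7] obtain a derivative with an interface term under structural assumptions on the state. We know of no earlier result on generic *uniform* growth for a general convex potential.

Our main result is Theorem 7.2. Under (A1) and (A2), for all loads $v$ outside a Gaussian null set and at all critical points $u$,
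$$d^2_{*,s}F(u|v)=d^2F(u|v)=Q,\qquad \operatorname{uqg}F(u|v)=\lambda_1(Q)\ne0. \tag{1.3}$$
Here $Q$ is the sum of the Hessian form of $h$ and a Dirichlet form with a measure as potential, and $\lambda_1(Q)$ is its lowest eigenvalue. In particular, every local minimizer is tilt stable. For $h(u)=\frac12\int qu^2$ with $q$ bounded, Theorem 7.3 obtains this last conclusion with two real parameters. For the energy of [1], formula (1.3) settles the unsaturated case for almost every load, though not for every load.

The substance of (1.3) is its first equality. Rademacher-type theorems, combined with Smale's reduction, control derivatives at a fixed base point but say nothing about a moving one. We use instead the independence of $\phi$ from position, which determines every limiting curvature on $\{\nabla u\ne0\}$. The set $\{\nabla u=0\}$ is the obstacle, since it can have positive capacity even when its measure is zero. We control it along Lipschitz curves of right-hand sides, by a blow-up argument that uses no regularity of the free boundary.

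Section 2 collects the basic facts, and Section 3 gives two counterexamples. Sections 4 and 5 analyze the set $\{\nabla u=0\}$, first for one right-hand side and then along a curve. Section 6 identifies the strict second subderivative of $G$. Section 7 proves the main theorems.

## 2 Basics

By moving an affine function from $\phi$ into $h$ or into the load, we may assume $\phi\ge\phi(0)=0$. We write $A=-\Delta:H_0^1\to H^{-1}$, and $(f)_{x,r}$ for the mean of $f$ over $B_r(x)$. For a symmetric matrix $M$ we put $M[y]:=My\cdot y$.

Functions in $H^1_{\rm loc}$ are identified with quasi-continuous Borel representatives, and "q.e." means outside a set of capacity zero. A nonnegative element of $H^{-1}$ is a Radon measure that does not charge such sets and acts on $H_0^1$ by integration [4, Section 6.4]. For $f\in H^1_{\rm loc}$,
$$(f)_{x,r}\to f(x)\quad\text{and}\quad r^2(|\nabla f|^2)_{x,r}\to0\qquad\text{as } r\downarrow0,\text{ for q.e. }x; \tag{2.1}$$
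see [20, Chapters 2 and 3].

### 2.1 The solution mapping of the convex part

The following facts are classical [5, 6]. For every $w\in\mathcal H$ there is a unique pair $u=Pw\in H_0^1$, $\zeta=\Lambda w\in\mathcal H$ with
$$Au+\zeta=w,\qquad \zeta\in\partial\phi(u)\ \text{ a.e.} \tag{2.2}$$
The mapping $P=(\partial G)^{-1}=\nabla G^*$ is Lipschitz from $\mathcal H$ to $H^1_0$. Both $P$ and $\Lambda$ preserve order, and
$$\|\Lambda w-\Lambda w'\|_{L^1}\le\|w-w'\|_{L^1}. \tag{2.3}$$

A convergent sequence in $\mathcal H$ has a subsequence dominated in $\mathcal H$. Order preservation and (2.3) therefore make $\Lambda:\mathcal H\to\mathcal H$ continuous. By interior regularity, $P:\mathcal H\to H^2_{\rm loc}$ is continuous as well.

Whenever $w$ is given, we write $u=Pw$, $\zeta=\Lambda w$ and
$$Z:=\{x\in\Omega:\nabla u(x)=0\}.$$
Every level set of $u$ lies in $Z$ up to a null set, and $\zeta=w$ a.e. on $Z$.

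Since $\partial F=\partial G+\nabla h$, the critical points for the load $v$ are the functions $Pw$ with
$$\Phi(w):=w+\nabla h(Pw)=v. \tag{2.4}$$

### 2.2 The modulus and tilt stability

Let $\mathcal N_0$ be the set of loads $v$ having a local minimizer $u$ with $\operatorname{uqg}F(u|v)\le0$. Our aim is to show that this set is small.

**Lemma 2.1.** *Let $v\in\partial F(u)$ and $w=v-\nabla h(u)$.*

(i) *One has $d^2_{*,s}F(u|v)(\psi)=d^2_{*,s}G(u|w)(\psi)+\langle\nabla^2h(u)\psi,\psi\rangle$, and likewise for $d^2$. Moreover,*
$$\operatorname{uqg}F(u|v)=\inf_{\|\psi\|=1}d^2_{*,s}F(u|v)(\psi). \tag{2.5}$$

(ii) *If $\operatorname{uqg}F(u|v)>s>0$, then $u$ is tilt stable with Lipschitz constant $1/s$.*

(iii) *The set $\mathcal N_0$ is a countable union of closed sets.*

*Proof.* (i) The addition rule follows from Taylor's formula as in [1, Proposition 6.1], whose argument needs only (A2). Assumption (A2) also makes $\nabla^2h$ locally bounded. Hence $\Delta_\tau^2F(u'|v')(\psi)\ge\|\nabla\psi\|^2-C$ for unit $\psi$, small $\tau$ and nearby graph points. Formula (2.5) now follows from [1, Proposition 5.4 and Theorem 5.5].

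(ii) Take a closed ball about $u$, inside the neighborhood in (1.2), on which $h$ is bounded. By Rellich's theorem, $F-\langle v',\cdot\rangle$ has a minimizer $u'$ on this ball. Every such minimizer satisfies
$$\tfrac s2\|u'-u\|\le\|v'-v\|,\qquad F(u')\le F(u)+\langle v',u'-u\rangle .$$
For $v'$ near $v$, the point $u'$ is therefore interior and $(u',v')$ is admissible in (1.2). Adding (1.2) for two such pairs gives uniqueness and the Lipschitz bound.

(iii) For $k\in\mathbb N$, require in addition that $\|\nabla u\|\le k$ and that $u$ be minimizing on the open ball of radius $1/k$ about $u$. Let $(u_j,v_j)$ be such pairs with $v_j\to v$. Along a subsequence, $u_j\to u$ in $\mathcal H$. The values $F(u_j)$ are bounded, since $G(u_j)\le\langle v_j-\nabla h(u_j),u_j\rangle$.

Minimality and lower semicontinuity show that $F(u_j)\to F(u)$ and that $u$ is minimizing on its ball of radius $1/k$. By its definition, the modulus is lower semicontinuous along this sequence. Thus the set of loads obtained for each $k$ is closed. $\square$

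## 3 Two counterexamples: uniform growth can fail for every load

Convexity and directional compactness do not make uniform growth typical. The first example below is a variant of the observation in [10, Introduction].

**Proposition 3.1.** *In each of the following classes there is a coercive convex function $f$ with $\operatorname{uqg}f(u|v)=0$ at every point of $\operatorname{gph}\partial f$.*

(i) *$f(u)=\frac12(M-\lambda I)[u]+\sum_i\phi(u_i)$ on $\mathbb R^N$. Here $M$ is any given symmetric matrix, $\lambda$ is its lowest eigenvalue, and $0\le\phi''\le1$.*

(ii) *$f(u)=\frac12\|\nabla u\|^2-\frac\lambda2\|u\|^2+\int\phi(x,u)\,dx$ on $\mathcal H$. Here $\lambda$ is the lowest Dirichlet eigenvalue, $\phi(x,s)$ is measurable in $x$, and $0\le\partial_s^2\phi\le1$.*

*Proof.* In both cases we let $\phi$ and $\partial_s\phi$ vanish at $s=0$, and take $\partial^2_s\phi$ equal to $0$ on a set of $s$ of measure at most $1$ and to $1$ elsewhere. Then $\phi\ge\frac12s^2-|s|$, so $f$ is convex and coercive.

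In (i), let $\phi''$ vanish on a dense open set $O$. Near each point of $O^N$, the function $f$ is affine along a lowest eigenvector of $M$.

In (ii), let $(u_j)_{j\ge1}$ be dense in $\{u\in H_0^1:Au\in\mathcal H\}$ for the graph norm. Let $\partial_s^2\phi(x,s)$ vanish when $|s-u_j(x)|<2^{-j-1}$ for some $j$. The first Dirichlet eigenfunction is bounded, so $f$ is affine on a short segment through $u_j$ in that direction.

In both cases these base points give a dense subset of $\operatorname{gph}\partial f$, with convergence of function values. No positive level of growth is therefore admissible. $\square$

With the potential from (i), Theorem 7.2 gives tilt stability for almost every load in the continuous problem. Its finite-difference counterpart in (i) has uniform growth for no load.

## 4 Secant limits and the critical set of the state

### 4.1 Limits of difference quotients with a moving base

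We approach the strict second subderivative through the solution mapping.

**Definition 4.1.** For $w\in\mathcal H$ and $\eta\in L^\infty(\Omega)$, let $\Sigma(w,\eta)$ be the set of weak limits in $H_0^1$ of sequences
$$\xi_k=\frac{P(w_k+\tau_k\eta)-Pw_k}{\tau_k},\qquad w_k\to w,\quad\tau_k\downarrow0.$$

If $\xi$ is such a limit, the corresponding quotients $n_k=\eta-A\xi_k$ of $\Lambda$ converge weakly in $H^{-1}$ to $n:=\eta-A\xi$. Part (iv) of the next lemma says that all these limits see the same curvature away from $Z$.

**Lemma 4.2.** *Let $\xi\in\Sigma(w,\eta)$ and $n=\eta-A\xi$.*

(i) *If $\eta\ge0$, then $\xi$ is bounded and nonnegative, and $n$ is a finite nonnegative measure. In general, $\xi\in\Sigma(w,\eta^+)-\Sigma(w,\eta^-)$.*

(ii) *The measure $\xi n$ is nonnegative, and $\xi=0$ a.e. on $\{\zeta\in\operatorname{int}\partial\phi(u)\}$.*

(iii) *The function $\xi\zeta$ belongs to $BV_{\rm loc}$, with $\nabla(\xi\zeta)=\zeta\nabla\xi+(\nabla u)\,n$.*

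(iv) *If $z\in\Sigma(w,e)$ and $m=e-Az$, then $\xi m=zn$ on $\Omega\setminus Z$.*

*Proof.* Let $(u_k,\zeta_k)$ and $(u_k',\zeta_k')$ solve (2.2) for $w_k$ and $w_k+\tau_k\eta$.

(i) For $\eta\ge0$, order preservation gives $\xi_k\ge0$ and $n_k\ge0$. Hence $\xi_k\le A^{-1}\eta\in L^\infty$, while (2.3) bounds the mass of $n_k$. In general, insert the intermediate point $w_k+\tau_k\eta^+$ and pass to a subsequence.

(ii) Monotonicity of $\partial\phi$ gives $\xi_kn_k\ge0$. For $0\le\theta\in C_c^\infty(\Omega)$,
$$0\le\int\theta\xi_kn_k=\int\theta\xi_k\eta-\int\theta|\nabla\xi_k|^2-\int\xi_k\nabla\theta\cdot\nabla\xi_k .$$
The upper limit of the right side is at most $\langle n,\theta\xi\rangle$, so $\xi n\ge0$. Along a subsequence, $\zeta_k,\zeta_k'\to\zeta$ a.e. At almost every point where $\zeta\in\operatorname{int}\partial\phi(u)$, this forces $u_k=u_k'=u$ for large $k$.

(iii) Apply the subgradient inequality, in both directions, to spatial difference quotients. This gives $\nabla\phi(u_k)=\zeta_k\nabla u_k$ in distributions, and likewise for $u_k'$. The function $f_k:=(\phi(u_k')-\phi(u_k))/\tau_k$ lies between $\zeta_k\xi_k$ and $\zeta_k'\xi_k$, so $f_k\to\zeta\xi$ in $L^1$. Its gradient is
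$$\nabla f_k=\zeta_k\nabla\xi_k+n_k\nabla u_k'.$$
We can pass to the limit because $\zeta_k\to\zeta$ in $L^2$ and $\nabla u_k'\to\nabla u$ in $H^1_{\rm loc}$.

(iv) By (iii), $-\int\zeta\,\nabla(\xi\theta)\,dx=\int\theta\,\nabla u\,dn$ for $\theta\in C_c^\infty$. By mollification, we may replace $\theta$ with $\theta z$. The left side is then symmetric in $\xi$ and $z$. Hence $(\nabla u)(zn-\xi m)=0$. $\square$

### 4.2 Quadratic points

At the points of $Z$ where a secant limit is positive, the state resembles a quadratic form at all small scales. The form may vary with the scale and need not stay bounded.

**Definition 4.3.** A point $x\in\Omega$ is *ordinary* for $w$ if it is a Lebesgue point of $w$ and $u$, with Lebesgue values denoted $w(x)$ and $u(x)$, and if $\limsup_{r\downarrow0}(w^2+\zeta^2)_{x,r}<\infty$. Put $M_r:=(\nabla^2u)_{x,r}$. An ordinary point is *quadratic* if, for every $R>0$, as $r\downarrow0$,
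$$\int_{B_R}\left(\Big|\frac{u(x+ry)-u(x)}{r^2}-\frac12M_r[y]\Big|+\big|\zeta(x+ry)-w(x)-\operatorname{tr}M_r\big|\right)dy=o(1+|M_r|). \tag{4.1}$$
We denote by $\Theta_w$ the set of points that are either quadratic or not ordinary.

These conditions involve only limits of integral means, so $\{(w,x):x\in\Theta_w\}$ is a Borel set.

**Lemma 4.4.** *If $\eta\ge0$ and $\xi\in\Sigma(w,\eta)$, then q.e. point of $Z\cap\{\xi>0\}$ belongs to $\Theta_w$.*

*Proof.* Consider an ordinary point of $Z\cap\{\xi>0\}$ at which (2.1) holds for $\xi$ and $\nabla u$. Take it to be the origin. For small $r$ we have $\int_{B_r}|\Delta u|^2\le Cr^d$.

Put $\Psi(r):=\int_{B_r}|\nabla^2u-M_r|^2$. On $B_r$, split $u$ into the Newtonian potential of $1_{B_r}\Delta u$ and a harmonic function. This gives
$$\Psi(r')\le C(r'/r)^{d+2}\Psi(r)+Cr^d\qquad(r'\le r).$$
Campanato's iteration lemma [12, Chapter III, Lemma 2.1] yields $\Psi(r)\le Cr^d$. Consequently $|M_{Rr}-M_r|\le C(1+|\log R|)$ when $r$ and $Rr$ are small.

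Differentiating the means gives
$$\frac d{dr}(\nabla u)_{0,r}=\frac1r\big((\nabla^2u-M_r)y\big)_{0,r},\qquad \frac d{dr}(u)_{0,r}=\frac1{2r}\big((r^2-|y|^2)\Delta u\big)_{0,r}.$$
Since $\nabla u(0)=0$, we obtain $|(\nabla u)_{0,r}|\le Cr$ and $|(u)_{0,r}-u(0)|\le Cr^2$.

Set $u_r(y):=r^{-2}(u(ry)-u(0))$ and $\rho_r:=u_r-\frac12M_r[\cdot]$. For every $R>0$ and all sufficiently small $r$,
$$(|\nabla^2\rho_r|^2)_{0,R}\le C(1+|\log R|)^2,\qquad|(\nabla\rho_r)_{0,R}|\le CR,\qquad|(\rho_r)_{0,R}|\le CR^2. \tag{4.2}$$
Here we used that $\operatorname{tr}M_r=(\Delta u)_{0,r}$ is bounded. Thus $\rho_r$ is bounded in $H^2_{\rm loc}(\mathbb R^d)$, and the left side of (4.1) is bounded. It remains to show that it tends to zero along any sequence $r\downarrow0$ for which $M_r$ is bounded.

Along such a sequence, $u_r$ is bounded in $H^2_{\rm loc}$. Put $\xi_r:=\xi(r\,\cdot)$ and $\zeta_r:=\zeta(r\,\cdot)$. Lemma 4.2(iii) becomes
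$$\nabla(\xi_r\zeta_r)=\zeta_r\nabla\xi_r+(\nabla u_r)\,n_r,\qquad n_r:=r^2\eta(r\,\cdot)+\Delta\xi_r\ge0 .$$
By (2.1), $\xi_r\to\xi(0)>0$ in $H^1_{\rm loc}$, so $n_r\to0$ in $H^{-1}_{\rm loc}$. For a cutoff function $\theta\ge0$,
$$\int\theta|\nabla u_r|\,dn_r=\langle n_r,\theta|\nabla u_r|\rangle\to0 .$$
Since $\zeta_r$ is bounded in $L^2_{\rm loc}$, the variation of $\xi_r\zeta_r$ tends to zero on every ball. Poincaré's inequality now gives $\zeta_r-(\zeta_r)_{0,1}\to0$ in $L^1_{\rm loc}$. The origin is a Lebesgue point of $w$. Hence the second term in (4.1) tends to zero, and $\Delta\rho_r\to0$ in $L^1_{\rm loc}$.

Every weak limit $\rho$ of $\rho_r$ is therefore harmonic and satisfies (4.2). By Liouville's theorem its Hessian is constant, and that constant is $(\nabla^2\rho)_{0,1}=0$. Letting $R\downarrow0$ in (4.2) gives $\rho=0$. So the first term in (4.1) also tends to zero. $\square$

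## 5 Quadratic points along a Lipschitz curve

We now show that, along a curve of right-hand sides, the variation of the multiplier has no singular part on quadratic points. The geometric reason is that nested indefinite cones cannot have freely moving vertices.

**Lemma 5.1.** *Let $M,M'$ be indefinite symmetric matrices with the same inertia, and let $p,p'\in\mathbb R^d$. Suppose that no $y$ satisfies both $M[y-p]>0$ and $M'[y-p']<0$. Then $p'-p\in\ker M\cap\ker M'$.*

*Proof.* Put $a=p'-p$, and let $j\ge1$ be the common number of negative eigenvalues. The $j$-dimensional subspaces $N$ on which $M'$ is negative definite form a nonempty open set in the Grassmannian. For each of them, $M[a+y]\le0$ for all $y\in N$. By homogeneity and continuity, $M\le0$ on $N+\mathbb Ra+\ker M$.

Suppose $a\notin\ker M$. Since $M$ has a positive eigenvalue, $\dim(\mathbb Ra+\ker M)\le d-j$. We can therefore choose $N$ meeting this space only at $0$. Then $M\le0$ on a subspace of dimension $j+1+\dim\ker M$, which is impossible.

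Replacing $(M,M',p,p')$ by $(-M',-M,p',p)$ gives $a\in\ker M'$. $\square$

Let $t\mapsto w_t$ be a Lipschitz curve in $\mathcal H$ on a compact interval $I$, and write $u_t=Pw_t$ and $\zeta_t=\Lambda w_t$. For a.e. $t$, the derivatives $\dot w_t\in\mathcal H$ and $\dot u_t\in H_0^1$ exist. By (2.3), $m_t:=\dot w_t-A\dot u_t$ is a measure of total variation at most $\|\dot w_t\|_{L^1}$.

**Proposition 5.2.** *For a.e. $t\in I$, one has $|m_t|\le|\dot w_t|\,dx$ on $\Theta_{w_t}$.*

*Proof.* **Step 1: slicing.** Choose jointly Borel representatives $w(t,x)$, $u(t,x)$ and $\zeta(t,x)$, with the first two absolutely continuous in $t$ for a.e. $x$. The function $W:=\sup_t|w(t,\cdot)|$ belongs to $\mathcal H$, and $\Lambda(-W)\le\zeta_t\le\Lambda W$.

Apply Lebesgue's differentiation theorem to the squares of these bounds and to the Bochner integrable mapping $x\mapsto(w(\cdot,x),u(\cdot,x))\in C(I;\mathbb R^2)$. It follows that almost every $x$ is ordinary for *all* $w_t$, with Lebesgue values $w(t,x)$ and $u(t,x)$.

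Call $t$ a *crossing of the level $s$ at $x$* if, near $t$, the function $1_{\{\zeta(\cdot,x)>s\}}$ equals $0$ a.e. on one side of $t$ and $1$ a.e. on the other. The distribution $\partial_t\zeta$ is the finite measure $dt\otimes m_t$. Slicing and the one-dimensional coarea formula [2, Theorems 3.103 and 3.40] give, for Borel $S\subset(\operatorname{int}I)\times\Omega$,
$$\int_I|m_t|(S_t)\,dt=\int_{\mathbb R}\int_\Omega\#\{t:(t,x)\in S,\ t\text{ is a crossing of }s\text{ at }x\}\,dx\,ds. \tag{5.1}$$

We shall prove the following claim for all but countably many $s$.

*Claim. For a.e. $x$, every crossing $t$ of $s$ at $x$ such that $x$ is quadratic for $w_t$ satisfies $w(t,x)=s$.*

Grant the claim, and let $S\subset\{(t,x):x\in\Theta_{w_t}\}$. The right side of (5.1) is then at most
$$\int_\Omega\int_{\mathbb R}\#\{t:(t,x)\in S,\ w(t,x)=s\}\,ds\,dx=\iint_S|\dot w_t(x)|\,dt\,dx .$$
Disintegration in $t$ proves the proposition.

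**Step 2: an ordering of the sign sets.** Levels outside the closure of the range of $\partial\phi$ are not crossed. After discarding countably many levels, we may therefore assume that $s\in\partial\phi(\ell)$ for exactly one $\ell$. Then $\zeta\ge s$ implies $u\ge\ell$, and $\zeta\le s$ implies $u\le\ell$.

Suppose the claim fails. Isolate the crossings by intervals with rational endpoints, and reverse time if necessary. We obtain an open interval $J$, a number $\varepsilon>0$, a set $E\Subset\Omega$ of positive measure and a Borel function $T:E\to J$ with these properties for every $x\in E$:

- for a.e. $t\in J$, one has $\zeta(t,x)>s$ if and only if $t>T(x)$;
- the point $x$ is quadratic for $w_{T(x)}$;
- $|w(T(x),x)-s|\ge\varepsilon$.

Continuity in $t$ gives $u(T(x),x)=\ell$ for a.e. $x\in E$, and we may assume this on all of $E$. By Egorov's theorem, we may also assume that (4.1), for $w_{T(x)}$ and along $r=1/k$, holds uniformly in $x\in E$ for each integer $R$.

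Fubini's theorem and the continuity of $t\mapsto\zeta_t$ in $L^1$ give, for *every* $t\in J$,
$$\begin{aligned}\zeta_t\ge s,\quad u_t\ge\ell&\qquad\text{a.e. on }E\cap\{T\le t\},\\ \zeta_t\le s,\quad u_t\le\ell&\qquad\text{a.e. on }E\cap\{T\ge t\}.\end{aligned} \tag{5.2}$$

**Step 3: blow-up.** Assume that $0$ is a density point of $E$. Put $E_k:=kE\cap B_1$ and $T_k(y):=T(y/k)$. Let $S_k$ consist of the points $p\in E_k$ for which both sets
$$E_k\cap\{T_k\le T_k(p)\}\qquad\text{and}\qquad E_k\cap\{T_k\ge T_k(p)\} \tag{5.3}$$
have measure at least $|E_k|/3$. Each requirement excludes a set of measure at most $|E_k|/3$, so $|S_k|\ge|E_k|/3$.

For $p\in S_k$, let $M_k(p)$ be the matrix $M_{1/k}$ associated with the point $p/k$ and the right-hand side $w_{T_k(p)}$. Define
$$\widehat M_k(p):=\frac{M_k(p)}{1+|M_k(p)|},\qquad U_{k,p}(y):=\frac{k^2\big(u_{T_k(p)}(y/k)-\ell\big)}{1+|M_k(p)|}.$$
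Along a subsequence, the closures of the graphs of $\widehat M_k$ over $S_k$ converge in the Hausdorff metric to a compact set $\Gamma$. Every neighborhood of the projection of $\Gamma$ onto $\mathbb R^d$ contains $S_k$ for large $k$. This projection therefore has measure at least $|B_1|/3$.

Let $(p,M)\in\Gamma$, and choose $p_k\in S_k$ with $(p_k,\widehat M_k(p_k))\to(p,M)$. Uniformity in (4.1) gives
$$U_{k,p_k}\to\tfrac12M[\,\cdot-p]\qquad\text{in }L^1_{\rm loc}(\mathbb R^d). \tag{5.4}$$

If $M=0$, then $M_k(p_k)\to0$, and (4.1) also gives
$$\zeta_{T_k(p_k)}(\cdot/k)-w(T_k(p_k),p_k/k)\to0\qquad\text{in }L^1(B_1).$$
By (5.2), the first term is at least $s$ on one set in (5.3) and at most $s$ on the other. Hence $w(T_k(p_k),p_k/k)\to s$, contrary to the choice of $E$. So $M\ne0$.

Similarly, $U_{k,p_k}$ is nonnegative on one of those sets and nonpositive on the other. A nonzero semidefinite form has a strict sign almost everywhere. By (5.4), $M$ must be indefinite.

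**Step 4: contradiction.** Take a second element $(p',M')\in\Gamma$, with approximating points $p_k'$. After passing to a subsequence and exchanging the two elements if necessary, $T_k(p_k)\le T_k(p_k')$. By (5.2), $U_{k,p_k}>0$ implies $U_{k,p_k'}\ge0$ a.e. on $kE$.

Since $1_{kE}\to1$ in $L^1_{\rm loc}$, the open sets $\{M[\,\cdot-p]>0\}$ and $\{M'[\,\cdot-p']<0\}$ are disjoint. If $M$ and $M'$ have the same inertia, Lemma 5.1 gives $p'-p\in\ker M\cap\ker M'$.

There are finitely many inertias, so the projection of $\Gamma$ lies in finitely many proper affine subspaces. This contradicts its positive measure and proves the claim. $\square$

## 6 From the strict second subderivative to a quadratic form

### 6.1 The lower bound

Fix $w\in\mathcal H$, a bounded function $e\ge1$, and $z\in\Sigma(w,e)$. Put $m=e-Az$ and define
$$\begin{gathered}\omega:=\{z>0\},\qquad\mu:=\frac1z\,m\big|_\omega,\\ V:=\Big\{\psi\in H_0^1:\ \psi=0\text{ q.e. outside }\omega,\ \int\psi^2d\mu<\infty\Big\},\\ Q_0(\psi):=\int|\nabla\psi|^2dx+\int\psi^2d\mu\quad(\psi\in V),\qquad Q_0:=\infty\ \text{ outside }V.\end{gathered} \tag{6.1}$$
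This way of recovering a measure from one solution is due to Dal Maso and Garroni [9]. The associated bilinear form $Q_0(\cdot,\cdot)$ makes $V$ a Hilbert space compactly embedded in $\mathcal H$. In particular, $Q_0$ is convex and lower semicontinuous on $\mathcal H$.

Three conditions ensure that no motion of the base point lowers the curvature below $Q_0$.

**Proposition 6.1.** *Suppose that*

(C1) *$m\le e\,dx$ on $\Theta_w$;*

(C2) *$z=0$ a.e. on $Z$;*

(C3) *for every $\ell$, one has $\zeta\in\operatorname{int}\partial\phi(\ell)$ a.e. on $\{u=\ell\}$.*

*Then $\mu(Z)=0$. For bounded $\eta$, every $\xi\in\Sigma(w,\eta)$ belongs to $V$ and satisfies $\eta-A\xi=\xi\mu$ on $\omega\setminus Z$. Moreover, $d^2_{*,s}G(u|w)\ge Q_0$.*

*Proof.* **Step 1: secant limits vanish outside $\omega$.** Let $\eta\ge0$, $\xi\in\Sigma(w,\eta)$ and $n=\eta-A\xi$. Lemma 4.2(iv), Lemma 4.4 and (C1) give
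$$\xi m=zn\ \text{ on }\Omega\setminus Z,\qquad\xi m\le\xi e\,dx\ \text{ on }Z. \tag{6.2}$$
Test $Az=e-m$ with $\xi^2/(z+\varepsilon)$, and put $b_\varepsilon:=\xi\nabla z/(z+\varepsilon)$. By (6.2),
$$\|b_\varepsilon\|^2\le2\|\nabla\xi\|\,\|b_\varepsilon\|+\int\xi\,dn .$$
Hence $\xi|\nabla z|/z\in L^2(\omega)$. By dominated convergence,
$$\nabla\Big(\frac{\varepsilon\xi}{z+\varepsilon}\Big)=\frac\varepsilon{z+\varepsilon}(\nabla\xi-b_\varepsilon)\longrightarrow1_{\{z=0\}}\nabla\xi\qquad\text{in }L^2 .$$
Thus $\xi_0:=1_{\{z=0\}}\xi$ is the quasi-continuous representative of an element of $H_0^1$.

Both $\xi_0\nabla z$ and $\nabla\xi_0\cdot\nabla z$ vanish a.e. Testing $Az=e-m$ with $\theta\xi_0$, for $\theta\in C_c^\infty$, gives $\xi_0m=\xi_0e\,dx$. By (6.2), this measure vanishes outside $Z$. Therefore $\xi_0\nabla u=0$ a.e.

It follows that $\nabla(f(u)\xi_0)=f(u)\nabla\xi_0$ for $f\in C_c^1(\mathbb R)$. By Rellich's theorem, the functions $f(u)\xi_0$ with $|f|\le1$ form a relatively compact subset of $\mathcal H$. Let $\pi$ be the image of $\xi_0^2dx$ under $u$. By density, the unit ball of $L^\infty(\pi)$ is relatively compact in $L^2(\pi)$, which forces $\pi$ to be purely atomic.

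However, (C3) and Lemma 4.2(ii) show that $\xi=0$ a.e. on every level set of $u$, so $\pi$ has no atoms. Hence $\xi_0=0$, that is, $\xi=0$ q.e. outside $\omega$.

**Step 2: an energy inequality.** Apply the second relation in (6.2) to $\xi=z$. With (C2), it gives $zm=0$ on $Z$, so $\mu(Z)=0$.

Now let $\eta$ be any bounded function and $\xi\in\Sigma(w,\eta)$. By Step 1 and Lemma 4.2(i), $\xi=0$ q.e. outside $\omega$. By Lemma 4.2(iv), $n=\xi\mu$ on $\omega\setminus Z$. Since $\xi n\ge0$,
$$\int\xi^2d\mu=\int_{\omega\setminus Z}\xi\,dn\le\int_\Omega\xi\,dn=\langle\eta,\xi\rangle-\|\nabla\xi\|^2 .$$
Thus $\xi\in V$ and $Q_0(\xi)\le\langle\eta,\xi\rangle$. Consequently
$$\langle\eta,\xi\rangle\le\sup_\psi\big\{2\langle\eta,\psi\rangle-Q_0(\psi)\big\}=:Q_0^\circ(\eta). \tag{6.3}$$

**Step 3: duality.** Let $w_k\to w$, $u_k=Pw_k$, $\tau_k\downarrow0$ and $\psi_k\to\psi$. Fenchel's inequality and $P=\nabla G^*$ give
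$$\Delta^2_{\tau_k}G(u_k|w_k)(\psi_k)\ge2\langle\eta,\psi_k\rangle-\frac2{\tau_k^2}\int_0^{\tau_k}\langle\eta,P(w_k+\sigma\eta)-Pw_k\rangle\,d\sigma, \tag{6.4}$$
with equality if $u_k+\tau_k\psi_k=P(w_k+\tau_k\eta)$.

The subtracted term is an average of $\langle\eta,\cdot\rangle$ over quotients of the kind in Definition 4.1. These quotients are bounded in $H_0^1$, so by (6.3) its upper limit is at most $Q_0^\circ(\eta)$. Hence
$$d^2_{*,s}G(u|w)(\psi)\ge2\langle\eta,\psi\rangle-Q_0^\circ(\eta).$$
Bounded functions are dense in $\mathcal H$, and $Q_0^\circ$ is continuous. Taking the supremum over $\eta$ gives $Q_0(\psi)$, by the Fenchel–Moreau theorem. $\square$

### 6.2 Equality outside a small set

Exceptional sets of $w$ will have to be carried through the nonlinear mapping $\Phi$. We therefore use a notion of smallness defined by curves, which comes from Preiss and Zajíček [15].

**Definition 6.2.** A Borel set $S\subset\mathcal H$ is *thin* if there are $\eta\in\mathcal H$ and $\varepsilon>0$ such that $\{t\in\mathbb R:w_t\in S\}$ is null whenever $t\mapsto w_t-t\eta$ is $\varepsilon$-Lipschitz. A set is *$\sigma$-thin* if it is covered by countably many thin sets.

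We use the following consequence of [15, Theorem 12]: *a Lipschitz mapping between separable Hilbert spaces is Gâteaux differentiable outside a $\sigma$-thin set.*

**Theorem 6.3.** *For all $w$ outside a $\sigma$-thin set, $P:\mathcal H\to H_0^1$ has a Gâteaux derivative $L=P'(w)$, and the form (6.1) defined by $e=1$ and $z=L1$ satisfies*
$$d^2_{*,s}G(u|w)=d^2G(u|w)=Q_0. \tag{6.5}$$
*Moreover, $L$ maps $\mathcal H$ into $V$, and*
$$Q_0(L\eta,\psi)=\langle\eta,\psi\rangle\qquad(\eta\in\mathcal H,\ \psi\in V). \tag{6.6}$$

*Proof.* Let $\mathcal D$ be the Borel set of Gâteaux differentiability points. Its complement is $\sigma$-thin. For $w\in\mathcal D$, the measure $m_\eta:=\eta-AL\eta$ is linear in $\eta$, has total variation at most $\|\eta\|_{L^1}$, and is nonnegative when $\eta\ge0$.

Let $\chi:=(\mathrm{Id}+\partial\phi)^{-1}$. Fix a Borel version of $\chi'$ with values in $[0,1]$, and put $a:=\chi'(u+w)$. Define
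$$\begin{aligned}N_1(w,\eta)&:=\big(|m_\eta|-|\eta|\,dx\big)^+(\Theta_w),\\ N_2(w,\eta)&:=\int_Z|(1-a)L\eta-a\eta|\,dx,\\ N_3(w,\eta)&:=\iint_{\{w(x)=w(y)\}}|\eta(x)-\eta(y)|\,dx\,dy .\end{aligned}$$
These functions are Borel in $w$, and Lipschitz in $\eta$ uniformly in $w$.

Along any Lipschitz curve, $N_i(w_t,\dot w_t)=0$ for a.e. $t$ with $w_t\in\mathcal D$. Indeed, $\dot u_t=P'(w_t)\dot w_t$ at those times, and the three cases are as follows.

- For $N_1$, this is Proposition 5.2.
- For $N_2$, note that $u=\chi(u+w)$ a.e. on $Z$. For a.e. fixed $x$, both sides are absolutely continuous in $t$. Their derivatives agree a.e. where the functions agree, and the chain rule applies.
- For $N_3$, the derivative of $w(t,x)-w(t,y)$ vanishes a.e. on its zero set.

Each set $\{w\in\mathcal D:N_i(w,\eta)\ge1/k\}$ is therefore thin. Letting $\eta$ range over a countable dense set, we conclude that $N_i(w,\cdot)\equiv0$ for $i=1,2,3$ outside a $\sigma$-thin set. Fix such a $w$.

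The identity $N_1(w,1)=0$ is (C1). Since $L:\mathcal H\to\mathcal H$ is compact, $N_2\equiv0$ makes multiplication by $1_Za$ compact. Hence $a=0$ a.e. on $Z$, and (C2) follows. Finally, $N_3(w,x_1)=0$ shows that all level sets of $w$ are null. Since $\zeta=w\in\partial\phi(\ell)$ a.e. on $\{u=\ell\}$, this gives (C3). Thus Proposition 6.1 applies.

For bounded $\eta$, it gives $L\eta\in V$ and $m_\eta=(L\eta)\mu$ on $\omega\setminus Z$. Both sides vanish on $\omega\cap Z$, because $|m_\eta|\le\|\eta\|_\infty m$ and $\mu(Z)=0$. This proves (6.6) for bounded $\eta$, and then for all $\eta$ by continuity.

The equality case of (6.4), with $w_k=w$, gives
$$d^2G(u|w)(L\eta)\le\langle\eta,L\eta\rangle=Q_0(L\eta).$$
By (6.6), the range of $L$ is dense in $V$. Lower semicontinuity yields $d^2G(u|w)\le Q_0$. Since $Q_0\le d^2_{*,s}G(u|w)\le d^2G(u|w)$, formula (6.5) follows. $\square$

**Remark 6.4.** The proof of Lemma 4.2(iv) gives $\nabla(z^2\zeta)-\zeta\nabla(z^2)=z^2(\nabla u)\mu$. Since $\mu(Z)=0$, this is a weak form of
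$$\mu=\frac{|\nabla\zeta|}{|\nabla u|}\qquad\text{on }\omega .$$
For smooth $\phi$, the right side is $\phi''(u)\,dx$. For $\phi=\beta|\cdot|$, on a smooth interface where $u$ changes sign transversally, it is $2\beta/|\nabla u|$ times surface measure. This is the kind of term found in [7].

## 7 Uniform quadratic growth for almost every load

### 7.1 Loads outside a Gaussian null set

A subset of $\mathcal H$ is *Gaussian null* if it is negligible for every Gaussian measure with injective covariance, whatever its mean. Such measures include arbitrarily smooth random perturbations of a fixed load.

The passage from $w$ to the load $\Phi(w)$ is an adaptation of Smale's finite-dimensional reduction [18]. At a point $w\in\mathcal D$, the mapping $\Phi$ has the Gâteaux derivative $\Phi'(w)=\mathrm{Id}+\nabla^2h(u)L$. It is also a Hadamard derivative, since $\Phi$ is locally Lipschitz.

**Lemma 7.1.** *The mapping $\Phi$ takes every thin set to a Gaussian null set. It does the same to $\mathcal C:=\{w\in\mathcal D:\ker\Phi'(w)\ne\{0\}\}$.*

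*Proof.* All the images considered below are analytic sets, hence universally measurable. Fix a Gaussian measure with injective covariance. Let $\mathcal H_j$ be spanned by the first $j$ eigenvectors of the covariance, with orthogonal projection $\Pi_j$. The measure is a product over $\mathcal H_j\oplus\mathcal H_j^\perp$, and its first factor has a density. So an analytic set is negligible if all its sections parallel to some $\mathcal H_j$ are Lebesgue null. By separability, it suffices to work in a neighborhood of each $w_0$.

Put $K:=\nabla h\circ P$. The quotients $(Pw-Pw')/\|w-w'\|$ lie in a fixed compact subset of $\mathcal H$. By (A2), for every $\delta\in(0,1)$ there is an open ball $U$ about $w_0$ such that, on $\overline U$, the mapping $K$ is Lipschitz and $K_j:=(\mathrm{Id}-\Pi_j)K$ is $\delta$-Lipschitz for all large $j$. Extend $K_j$ to $\mathcal H$ by composing it with the projection onto $\overline U$.

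For $y\in\mathcal H_j^\perp$ and $a\in\mathcal H_j$, the equation $w=a+y-K_j(w)$ has a unique solution $w_y(a)$. The mapping $a\mapsto w_y(a)-a$ is $\delta/(1-\delta)$-Lipschitz. On the open set $w_y^{-1}(U)$, define the Lipschitz mapping $g_y:=\Pi_j\Phi\circ w_y$. For any set $S$, the section of $\Phi(S\cap U)$ over $y$ is $g_y(w_y^{-1}(S\cap U))$.

Let $S\ne\emptyset$ be thin, with data $\eta$ and $\varepsilon$. Constant curves show that $\varepsilon<\|\eta\|$. Choose $\delta$ and $j$ so that
$$\|\eta-\Pi_j\eta\|+\frac\delta{1-\delta}\|\eta\|\le\varepsilon .$$
Then $\Pi_j\eta\ne0$, and every curve $t\mapsto w_y(a+t\Pi_j\eta)$ meets $S$ in a null set of times. By Fubini's theorem, $w_y^{-1}(S\cap U)$ is null, and so is its image under $g_y$.

Next let $w=w_y(a)\in\mathcal C\cap U$, and take $0\ne\kappa\in\ker\Phi'(w)$. Then $\kappa=\Pi_j\kappa-K_j'(w)\kappa$. If $w_y$ is differentiable at $a$, this contraction equation gives $\kappa=w_y'(a)\Pi_j\kappa$. Hence $\Pi_j\kappa\ne0$ and $g_y'(a)\Pi_j\kappa=0$. The Jacobian of $g_y$ thus vanishes a.e. on $w_y^{-1}(\mathcal C\cap U)$. By the area formula, the image of this set is null. $\square$

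We can now state the main theorem.

**Theorem 7.2.** *Let $F$ be given by (1.1), under (A1) and (A2). There is a Gaussian null set $\mathcal N\subset\mathcal H$ such that the following statements hold for every load $v\notin\mathcal N$ and every $u$ with $v\in\partial F(u)$.*

(i) *The mapping $P$ is Gâteaux differentiable at $w=v-\nabla h(u)$. With $V$ and $\mu$ defined in (6.1) by $e=1$ and $z=P'(w)1$,*
$$d^2_{*,s}F(u|v)(\psi)=d^2F(u|v)(\psi)=Q(\psi),$$
*where $Q=\infty$ outside $V$ and*
$$Q(\psi):=\int|\nabla\psi|^2dx+\int\psi^2d\mu+\langle\nabla^2h(u)\psi,\psi\rangle\qquad(\psi\in V).$$

(ii) *Zero is not an eigenvalue of $Q$. The modulus $\operatorname{uqg}F(u|v)$ equals the lowest eigenvalue $\lambda_1(Q)$, read as $\infty$ if $V=\{0\}$.*

(iii) *The following are equivalent: $d^2F(u|v)\ge0$; $u$ is a local minimizer; $\operatorname{uqg}F(u|v)>0$; $u$ is tilt stable.*

*In particular, $\mathcal N_0$ is Gaussian null. It is also meager.*

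*Proof.* Let $\mathcal N$ be the image under $\Phi$ of the union of $\mathcal C$ and the exceptional set of Theorem 6.3. It is Gaussian null by Lemma 7.1. Part (i) follows from (2.4), Theorem 6.3 and Lemma 2.1(i).

The form $Q$ is closed and bounded below, and its domain embeds compactly in $\mathcal H$. Its infimum on the unit sphere is therefore $\lambda_1(Q)$, and (2.5) identifies this number with the modulus.

Suppose $Q(\psi,\cdot)=0$ on $V$, and put $\kappa:=-\nabla^2h(u)\psi$. By (6.6), $\psi=L\kappa$, so $\Phi'(w)\kappa=0$. Since $w\notin\mathcal C$, we get $\kappa=0$ and $\psi=0$. This proves (ii).

A tilt-stable point is a local minimizer, and a local minimizer satisfies $d^2F(u|v)\ge0$. By (i) and (ii), this inequality makes the modulus positive. Lemma 2.1(ii) then gives tilt stability, which proves (iii).

Finally, $\mathcal N_0\subset\mathcal N$, and a Gaussian null set has empty interior. By Lemma 2.1(iii), $\mathcal N_0$ is meager. $\square$

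### 7.2 Two real parameters suffice for local minimizers

When the smooth term is the one considered in [1], the order structure of the energy can replace the reduction in Lemma 7.1.

**Theorem 7.3.** *Assume (A1), and let $h(u)=\frac12\int qu^2dx$ with $q\in L^\infty(\Omega)$. Fix any $v\in\mathcal H$. For almost every $(t,\sigma)\in\mathbb R^2$, every local minimizer $u$ for the load $g=v+t+\sigma x_1$ satisfies $\operatorname{uqg}F(u|g)>0$ and is tilt stable.*

*Proof.* By moving $\frac12\|q\|_\infty s^2$ into $\phi$, we may assume $q\le0$. Fix Borel representatives of $v$ and $q$.

**Step 1: conditions (C2) and (C3).** Call $g$ *flat at $x$* if there is $\ell\in\mathbb R$ such that $g(x)-\ell q(x)\in\partial\phi(\ell)$ and $g-\ell q$ has approximate gradient zero at $x$. The set of such triples $(t,\sigma,x)$ is analytic.

Fix $x$, and use $c=g(x)$ and $\sigma$ as coordinates in the parameter plane. The solutions of $c-\ell q(x)\in\partial\phi(\ell)$ are the numbers $\ell=\chi(r)$ with $r+(q(x)-1)\chi(r)=c$. The left side is Lipschitz in $r$, so there are countably many solutions for a.e. $c$. For each of them, the gradient condition allows at most one $\sigma$. By Fubini's theorem, for a.e. $(t,\sigma)$ the load $g$ is flat only on a null set. Call such loads *nonflat*.

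Let $g\in\partial F(u)$ be nonflat, put $w=g-qu$, and let $z\in\Sigma(w,e)$ with $e\ge1$ bounded. A $BV$ function is approximately differentiable a.e., and its approximate gradient is the density of its derivative [2, Theorem 3.83]. By Lemma 4.2(iii), $\zeta$ therefore has approximate gradient zero a.e. on $Z\cap\{z>0\}$. The same holds for $w$, which equals $\zeta$ a.e. there, and for $u$.

Write $g-\ell q=w+q(u-\ell)$ with $\ell=u(x)$. This shows that $g$ is flat at a.e. point of $Z\cap\{z>0\}$, which proves (C2). Likewise, $g$ is flat a.e. on each set $\{u=\ell,\ w=c\}$. These sets are thus null, which proves (C3).

**Step 2: local minimizers lie on Lipschitz curves.** Fix $\sigma$, and write $g_t$ for the load. Cover the pairs $(t,u)$, with $u$ a local minimizer for $g_t$, by countably many families of the following kind. For some $k$, all states in the family lie in one open ball of radius $1/(2k)$, and each is minimizing on its own ball of radius $1/k$.

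Take $(t,u)$ and $(t',u')$ in one family, with $t<t'$. Compare $u$ with $u\wedge u'$, and $u'$ with $u\vee u'$. Since $F(u\wedge u')+F(u\vee u')=F(u)+F(u')$, we obtain $(t-t')\int(u-u')^+\ge0$. Thus $u\le u'$.

Monotonicity of $\partial\phi$ gives $A(u'-u)\le t'-t+\|q\|_\infty(u'-u)$ a.e. on $\{u'>u\}$. On $\{u'=u\}$ the left side vanishes a.e. A sufficiently high power of $A^{-1}$ maps $L^1$ into $L^\infty$, so iteration yields
$$0\le u'-u\le C\Big(t'-t+\int(u'-u)\,dx\Big). \tag{7.1}$$

Apart from countably many $t$, the family contains at most one state $u_t$, and $t\mapsto\int u_t$ is bounded and monotone. Outside a null set, its domain is a countable union of bounded sets $J$ on each of which this function is Lipschitz. By (7.1), $w_t:=g_t-qu_t$ is Lipschitz on $J$. Extend it to a Lipschitz curve on an interval.

For a.e. $t\in J$, the derivative $z:=\dot u_t$ is bounded and nonnegative. Moreover, $e:=\dot w_t=1-qz\ge1$ and $z\in\Sigma(w_t,e)$. Proposition 5.2 gives (C1).

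**Step 3: positivity.** Take such a $t$ with $g_t$ nonflat. Proposition 6.1 and Lemma 2.1(i) show that $\operatorname{uqg}F(u_t|g_t)\ge\lambda_1(Q)$, where $Q(\psi)=Q_0(\psi)+\int q\psi^2$. For $\psi\in V$,
$$Q(z,\psi)=\langle e+qz,\psi\rangle=\int\psi\,dx .$$
If $V\ne\{0\}$, there is a nonnegative first eigenfunction $\psi$, since $Q(|\psi|)=Q(\psi)$. Then $\lambda_1(Q)\langle z,\psi\rangle=\int\psi>0$, so $\lambda_1(Q)>0$. If $V=\{0\}$, the modulus is $\infty$.

For every $\sigma$, the set of $t$ for which $g_t$ is nonflat and belongs to $\mathcal N_0$ is therefore null. Since $\mathcal N_0$ is Borel, Step 1 and Fubini's theorem complete the proof. $\square$

## 8 Conclusion and perspectives

For the scalar energies (1.1), and for almost every load, the strict second subderivative coincides with the ordinary one at all critical points. The second-order necessary condition then implies uniform quadratic growth, and the modulus is a lowest eigenvalue. No saturation of the multiplier, regularity of the free boundary or piecewise smoothness of the potential is required. Section 3 shows that the conclusion has no general finite-dimensional counterpart and does not follow from directional compactness.

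Several questions are not settled here. The theorems give no formula at the exceptional loads. They bound the nearby curvature only from below, so they do not give Lipschitz stability of critical points that are not minimizers. Finally, the proof uses the scalar maximum principle and interior $H^2$ estimates, and it would be of interest to know whether the result persists for systems or for nonsmooth functions of the gradient.

## References

[1] S. Adly and R. T. Rockafellar. *Uniform quadratic growth and second-order variational curvature in Hilbert spaces*. Preprint.

[2] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[3] J. Bolte, A. Daniilidis, and A. S. Lewis. *Generic optimality conditions for semialgebraic convex programs*. Math. Oper. Res. **36** (2011), 55–70.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

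[5] H. Brézis. *Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations*. In: Contributions to Nonlinear Functional Analysis, Academic Press, 1971, 101–156.

[6] H. Brézis and W. A. Strauss. *Semi-linear second-order elliptic equations in $L^1$*. J. Math. Soc. Japan **25** (1973), 565–590.

[7] C. Christof and C. Meyer. *Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind*. Set-Valued Var. Anal. **27** (2019), 469–502.

[8] C. Christof and G. Wachsmuth. *On the non-polyhedricity of sets with upper and lower bounds in dual spaces*. arXiv:1711.02588.

[9] G. Dal Maso and A. Garroni. *New results on the asymptotic behavior of Dirichlet problems in perforated domains*. Math. Models Methods Appl. Sci. **4** (1994), 373–407.

[10] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. *Generic minimizing behavior in semialgebraic optimization*. SIAM J. Optim. **26** (2016), 513–534.

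[11] A. Figalli, X. Ros-Oton, and J. Serra. *Generic regularity of free boundaries for the obstacle problem*. Publ. Math. IHÉS **132** (2020), 181–292.

[12] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press, 1983.

[13] F. Mignot. *Contrôle dans les inéquations variationelles elliptiques*. J. Funct. Anal. **22** (1976), 130–185.

[14] R. A. Poliquin and R. T. Rockafellar. *Tilt stability of a local minimum*. SIAM J. Optim. **8** (1998), 287–299.

[15] D. Preiss and L. Zajíček. *Directional derivatives of Lipschitz functions*. Israel J. Math. **125** (2001), 1–27.

[16] A.-T. Rauls and G. Wachsmuth. *Generalized derivatives for the solution operator of the obstacle problem*. Set-Valued Var. Anal. **28** (2020), 259–285.

[17] R. T. Rockafellar. *Derivative tests for prox-regularity and the modulus of convexity*. J. Convex Anal. **33** (2026), 243–266.

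[18] S. Smale. *An infinite dimensional version of Sard's theorem*. Amer. J. Math. **87** (1965), 861–866.

[19] J. E. Spingarn and R. T. Rockafellar. *The generic nature of optimality conditions in nonlinear programming*. Math. Oper. Res. **4** (1979), 425–430.

[20] W. P. Ziemer. *Weakly Differentiable Functions*. Springer, 1989.
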